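# Optimal Prior-Independent Multi-Unit Auctions for Log-Concave and Monotone Hazard Rate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $k$ identical units to $n\ge 2$ unit-demand buyers. She knows only a shape restriction on their values, and she maximizes the worst-case ratio of expected revenue to expected first-best surplus. We solve this problem for all $1\le k\le n$ under each of two restrictions. In the first, values have a symmetric log-concave (or quasi-concave) joint density, which permits correlation of either sign. In the second, values are independent and identically distributed with a monotone hazard rate. In both cases the optimal dominant-strategy mechanism is unique up to null sets: it is the Vickrey auction in which each buyer's reserve is the mean of the other bids. We give its guarantee in closed form. The guarantee cannot be improved by a Bayesian mechanism when buyers know only their own values and a worst-case common prior. In the correlated case, the same auction and ratio are optimal against an oracle that knows the distribution and needs only interim participation.

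**Keywords:** prior-independent auctions • multi-unit auctions • correlated values • maximin ratio • log-concavity • monotone hazard rate

## 1. Introduction

The revenue-maximizing auction of Myerson (1981) needs a reserve price computed from the distribution of values. When values are correlated, the optimal mechanism depends on that distribution even more delicately (Crémer and McLean 1988). A seller who does not know the distribution needs to know which auction to run instead.

Allouah and Besbes (2020) pose this as a game in which nature answers the seller's mechanism with the worst distribution of a given shape. They solve it in one case. With one unit and two independent buyers whose common distribution has a monotone hazard rate (MHR), the second price auction is optimal, so revenue and efficiency do not conflict. They ask what happens with more buyers, in other environments, and with correlated values.

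With several units the efficient auction can do very badly, because its revenue vanishes as supply approaches demand. The seller must then use the bids to decide how much to withhold. She could cap supply, use one bid as a reserve, or estimate a demand curve. This paper identifies the best rule for every number of buyers and units. Performance is measured against first-best surplus. For our correlated classes, this leads to the same maximin ratio as the revenue of an informed seller who may use side bets.

### 1.1. Summary of Contributions

The *mean-reserve auction* serves those of the $k$ highest bidders who bid at least the average bid. A winner pays the larger of the $(k+1)$st highest bid and the mean of the other bids. Let $\rho_{n,k}$ be the share of first-best surplus that it collects from independent exponential values. Lemma 1 gives a formula.

**Guarantee.** The auction collects at least the share $\rho_{n,k}$ under every symmetric quasi-concave joint density (Theorem 2). It does the same under every independent and identically distributed (i.i.d.) MHR distribution (Theorem 3). Neither class contains the other, and the proofs are different.

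**Impossibility.** No dominant-strategy mechanism guarantees more, even on exponential distributions alone (Theorem 1). We allow randomization and assume neither scale invariance nor bounded variation. The bound extends, with arbitrarily small error, to all equilibria of all mechanisms when buyers know only their own values and a suitable common prior.

**Characterization.** The mean-reserve auction is the only optimal dominant-strategy mechanism, up to null sets (Theorem 4). In particular, the efficient auction is optimal if and only if $k=1$. For the correlated classes, these conclusions also hold against an oracle that needs only interim participation (Theorem 5).

**Table 1.** Share of first-best surplus (%)

| $(n,k)$ | (2,1) | (3,2) | (5,2) | (5,3) | (10,1) | (10,5) | (10,8) | (10,10) |
|---|---|---|---|---|---|---|---|---|
| Vickrey auction, exponential values | 33.3 | 25.0 | 43.9 | 31.0 | 65.9 | 39.2 | 17.4 | 0 |
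| Optimal guarantee $\rho_{n,k}$ | 33.3 | 33.3 | 45.0 | 37.7 | 65.9 | 42.3 | 36.0 | 34.9 |

For i.i.d. MHR values we do not determine the maximin ratio against Myerson's revenue. There, $\rho_{n,k}$ is only a lower bound.

### 1.2. The Remainder of the Paper

Section 2 gives the model. Section 3 states the upper bound, and Sections 4 and 5 state the two lower bounds. Section 6 combines them, and Section 7 concludes. Proofs are in the appendices.

### 1.3. Literature Review

**One unit.** Dhangwatnotai et al. (2015) obtain prior-independent guarantees by using another buyer's bid as a reserve. Fu et al. (2015), Allouah and Besbes (2020), and Hartline et al. (2020) study the best guarantee with two independent buyers. Anunrojwong (2026) treats shape restrictions with any number of buyers. Neeman (2003) evaluates the English auction by its worst-case share of surplus.

**Several units.** Dhangwatnotai et al. (2015), Roughgarden et al. (2020), and Babaioff et al. (2026) analyze particular formats, such as sampled reserves and supply caps. Anunrojwong (2027), building on Anunrojwong et al. (2022), finds optimal multi-unit auctions under our benchmark when the seller knows an interval that contains the values. Those auctions draw random thresholds from the interval. Our seller knows nothing about the scale of values.

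**Mean prices.** The closest result is Theorem 3.1 of Kleer et al. (2026). They show that the sample mean is the best price for a single MHR buyer when revenue is compared with his expected value. With $n-1$ samples it guarantees $(1-1/n)^n$. This gives the value and an optimal mechanism in our i.i.d. problem when $k=n$, where buyers do not compete for units. Earlier, Segal (2003) derived Bayesian mechanisms that price each buyer using the other bids, including for exponential values with an unknown parameter. Our contribution is the solution with limited supply and with correlation, along with uniqueness and the bound for Bayesian mechanisms.

**Dominant strategies.** Chung and Ely (2007) justify dominant strategies through adversarial beliefs, which need not come from a common prior. Bachrach et al. (2026) compare dominant-strategy and Bayesian guarantees under other forms of limited information. Our upper bound uses local downward deviations, as do Chung and Ely (2007) and Brooks and Du (2021). The uniqueness proof follows the admissibility method of Blyth (1951), with the cosine-squared prior familiar from Bickel (1981).

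## 2. Problem Formulation

There are $n\ge2$ risk-neutral buyers and $1\le k\le n$ units. Buyer $i$ wants one unit and has private value $v_i\ge0$. Write $v_{(1)}\ge\dots\ge v_{(n)}$ for the ordered values, set $v_{(n+1)}=0$, and let $\bar v$ be the mean. With $H_j$ the $j$th harmonic number, put
$$m=n-1,\qquad L=H_n-H_k,\qquad \delta=(1-1/n)^n .$$

### 2.1. Seller's Problem

A mechanism $M=(x,t)$ consists of measurable allocation probabilities $x_i(v)\in[0,1]$, with $\sum_i x_i(v)\le k$, and expected payments $t_i(v)$. Let $\mathcal M$ be the set of mechanisms that are dominant-strategy incentive compatible (DSIC) and ex post individually rational:
$$v_ix_i(v)-t_i(v)\ \ge\ \max\{0,\ v_ix_i(v_i',v_{-i})-t_i(v_i',v_{-i})\}\qquad\text{for all } i,\ v,\ v_i'.$$

Nature chooses a joint distribution $P$ with finite mean from one of four classes.

- $\mathcal P_{mhr}$: values are i.i.d. with a density and a nondecreasing hazard rate.
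- $\mathcal P_{lc}$: the joint density is log-concave and symmetric, meaning invariant under permutations of the buyers.
- $\mathcal P_{qc}$: the joint density is symmetric and has convex upper level sets. This class contains $\mathcal P_{lc}$.
- $\mathcal P_{mix}$: mixtures of members of $\mathcal P_{mhr}\cup\mathcal P_{qc}$.

For example, $\mathcal P_{lc}$ contains exchangeable Gaussians with correlation of either sign, restricted to the orthant. All four classes contain $\mathrm{Exp}_\lambda$, the law of $n$ independent exponentials with rate $\lambda$. Ties have probability zero throughout.

**2.1.1. Benchmark and Objective.** Let $w(v)=\sum_{j\le k}v_{(j)}$ be the first-best surplus. Define
$$R(M,P)=\frac{\mathbb E_P[\sum_i t_i(v)]}{\mathbb E_P[w(v)]},\qquad \mathcal R(\mathcal P)=\sup_{M\in\mathcal M}\ \inf_{P\in\mathcal P}R(M,P).$$

**2.1.2. The Mean-Reserve Auction.** The mechanism $M^*=(x^*,t^*)$ offers each buyer the larger of two prices: the $k$th highest competing bid (zero if $k=n$) and the mean of the competing bids. Ties are broken at random. A buyer's price does not depend on his own bid, so $M^*\in\mathcal M$.

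**Lemma 1.** *For every $\lambda>0$, the ratio $R(M^*,\mathrm{Exp}_\lambda)$ equals*
$$\rho=\rho_{n,k}:=\frac{1}{k(1+L)}\left[n\delta-\sum_{l=k+1}^{n-1}\frac{(-1)^{l-k-1}}{l}\binom{l-2}{k-1}\binom nl\Big(1-\frac ln\Big)^n\right].$$

In particular $\rho_{n,n}=\delta$. For $k=1$, $M^*$ is the second price auction and $\rho_{n,1}=1-1/H_n$.

**2.1.3. Review of Some Known Results.** We use five standard facts.

- **(F1)** The sum of $n$ i.i.d. exponentials is independent of their vector of proportions, which is uniform on the simplex. At rate one, the $j$th highest has mean $H_n-H_{j-1}$, so $\mathbb E w=k(1+L)$.
- **(F2)** A DSIC mechanism satisfies $t_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(y,v_{-i})\,dy+t_i(0,v_{-i})$ (Myerson 1981).
- **(F3)** A symmetric convex set that contains $v$ contains every vector majorized by $v$. If $f$ is symmetric, quasi-concave, and $C^1$, then $v_i\ge v_j$ implies $\partial_if(v)\le\partial_jf(v)$ (Marshall et al. 2011).
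- **(F4)** Let $Z$ be a nonconstant linear function of a uniform point in a $d$-dimensional convex body. By the Brunn–Minkowski inequality, $\mathbb P(Z>y)^{1/d}$ is concave for $y\le\operatorname{ess\,sup}Z$. Also $\mathbb P(Z>\mathbb EZ)\ge(d/(d+1))^d$ (Grünbaum 1960).
- **(F5)** Suppose that a positive smooth density on a product of intervals has a logarithm with nonnegative mixed second derivatives. Then any two bounded, coordinatewise nonincreasing functions have nonnegative covariance (Fortuin et al. 1971, Karlin and Rinott 1980).

## 3. Upper Bound for All Mechanisms

For $T>0$, let $\mu_T$ be the prior under which $u=\ln\lambda$ has density
$$\gamma_T(u)=T^{-1}\cos^2\big(\pi u/(2T)\big),\qquad |u|\le T.$$
Given $\lambda$, values are drawn from $\mathrm{Exp}_\lambda$.

**Theorem 1** (Upper Bound).

*(a) Suppose that buyers know $\mu_T$ and observe only their own values. Take any selling game in which a buyer can opt out for a payoff of zero. Take any Bayes–Nash equilibrium with integrable payments, and let $M$ be the induced map from values to outcomes. Then*
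$$\mathbb E_{\lambda\sim\mu_T}\,R(M,\mathrm{Exp}_\lambda)\le\rho+20n/T^2 .$$

*(b) If $M\in\mathcal M$ and $R(M,\mathrm{Exp}_\lambda)\ge\rho$ for all $\lambda>0$, then $M=M^*$ almost everywhere.*

Part (a) allows side bets, even though values are correlated under $\mu_T$. They do not help because the ratio weights revenue in state $\lambda$ by $\lambda$, which is also the hazard rate in that state. With these weights the usual bound on information rents survives.

It matters that buyers do not know $\lambda$. If they all knew the distribution, the seller could elicit it (Caillaud and Robert 2005).

## 4. Lower Bound for Correlated Values

**Theorem 2** (Lower Bound for Quasi-Concave Densities). *For every $P\in\mathcal P_{qc}$, $R(M^*,P)\ge\rho$.*

Let $r(v)=\sum_it_i^*(v)$ and $\Delta=\{v\ge0:\bar v=1\}$. Slicing the density reduces the theorem to a geometric inequality:
$$\int_K r\ \ge\ \rho\int_K w\qquad\text{for every symmetric convex }K\subseteq\Delta. \tag{1}$$
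By (F1), equality holds for $K=\Delta$.

Restricting to $K$ makes values more equal, which suggests a correlation inequality. The obstacle is that $r/w$ can fall when the winners' values become more equal. We therefore replace $r$ twice, each time without loss on $\Delta$, and reach a function whose ratio to $w$ is monotone.

For $v\in\Delta$ define
$$q=v_{(k+1)},\qquad c=1-q,\qquad U=w-kq,\qquad D=n-U=\sum_i\min\{v_i,q\}.$$
Let $z_1,\dots,z_k$ be the amounts by which the $k$ highest values exceed $q$. They sum to $U$. Put
$$\psi(z)=\min\{(z-c)^+/m,\ c^+\}.$$

When $q\ge1$ we have $r=kq$, and we set $r_1=r_2=kq$. When $q<1$ we have
$$r=\sum_{j\le k}\big[\mathbf 1\{z_j>c\}-\psi(z_j)\big],$$
and we set
$$r_1=\sum_{j\le k}\Big[\frac mn\mathbf 1\{z_j>c\}+\frac{(U-z_j)\psi'(z_j)-(k-1)\psi(z_j)}{n}\Big],\qquad r_2=\frac{km}{n}\Big(1-\frac cU\Big)^{k-1}.$$

Each of the next three lemmas holds for every symmetric convex $K\subseteq\Delta$, with equality when $K=\Delta$.

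**Lemma 2.** $\int_Kr\ge\int_Kr_1$.

**Lemma 3.** $\int_Kr_1\ge\int_Kr_2$.

**Lemma 4.** $\int_Kr_2\ge\rho\int_Kw$.

Lemma 2 integrates by parts along a direction that moves value from the losers to the winners. Lemma 3 fixes the lowest $n-k$ values and applies (F4) to the rest. Lemma 4 applies (F5) in suitable coordinates.

## 5. Lower Bound for MHR Distributions

An MHR density need not be log-concave or even unimodal, so Theorem 2 does not cover this class.

**Theorem 3** (Lower Bound for MHR Distributions). *For every $P\in\mathcal P_{mhr}$, $R(M^*,P)\ge\rho$.*

An MHR variable is a concave transform of an exponential one. We bound revenue from below by a quantity that is linear in the transform.

Let $Y_1,\dots,Y_m$ be independent rate-one exponentials with mean $\bar Y$. Let $Y_{(k)}$ be their $k$th highest value, or zero if $k=n$. For $\theta\ge0$, put $X=\sum_j(Y_j-\theta)^+$ and
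$$a(\theta)=\mathbb E\Big[e^{-Y_{(k)}}(Y_{(k)}-\theta)^+\mathbf 1\{Y_{(k)}>\bar Y\}+e^{-\bar Y}\frac Xm\mathbf 1\{Y_{(k)}\le\bar Y\}\Big],$$
$$b(\theta)=\frac1n\,\mathbb E_{\mathrm{Exp}_1}\sum_{j\le k}(v_{(j)}-\theta)^+ .$$
At $\theta=0$ these are revenue and surplus per buyer under $\mathrm{Exp}_1$, so $a(0)=\rho\,b(0)$.

**Lemma 5.** *Theorem 3 holds if $a(\theta)\le\rho\,b(\theta)$ for all $\theta\ge0$.*

The main estimate says that, beyond an explicit threshold, $a$ is at most its counterpart with unlimited supply.

**Lemma 6.** *Let $d(\theta)=\mathbb E[e^{-\bar Y}X/m]$. Then $d(\theta)=\delta e^{-n\theta/m}$. If $k\le m$ and $\theta\ge\ln(m/k)$, then $a(\theta)\le d(\theta)$.*

Smaller values of $\theta$ are handled by convexity, using two bounds on $\rho$.

**Lemma 7.** $\rho\ge\max\{\delta,\ L/(1+L)\}$.

## 6. Optimality of the Mean-Reserve Auction and Characterization of the Maximin Ratio

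**Theorem 4** (Optimality). *Let $n\ge2$ and $1\le k\le n$. Let $\mathcal P$ be any of $\mathcal P_{mhr}$, $\mathcal P_{lc}$, $\mathcal P_{qc}$, and $\mathcal P_{mix}$. Then $\mathcal R(\mathcal P)=\rho_{n,k}$. The mean-reserve auction attains this value, and every mechanism in $\mathcal M$ that attains it equals $M^*$ almost everywhere.*

The optimal mechanism is thus necessarily deterministic and scale-free, up to null sets. For $k\ge2$ it must sometimes withhold units. A seller who learned that values are independent and exactly exponential, but not their scale, could guarantee no more than one who knows only that $P\in\mathcal P_{mix}$.

We now turn to an oracle benchmark. Let $\mathrm{opt}(P)$ be the supremum of expected revenue over DSIC mechanisms that are *interim* individually rational under $P$. This is the participation constraint of Crémer and McLean (1988). For independent values, $\mathrm{opt}(P)$ is Myerson's revenue.

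**Theorem 5** (Oracle Benchmark). *Let $\mathcal P$ be any of $\mathcal P_{lc}$, $\mathcal P_{qc}$, and $\mathcal P_{mix}$. Then*
$$\sup_{M\in\mathcal M}\ \inf_{P\in\mathcal P}\frac{\mathbb E_P[\sum_it_i(v)]}{\mathrm{opt}(P)}=\rho_{n,k},$$
*and $M^*$ is the only maximizer, up to null sets.*

## 7. Concluding Remarks

For the classes and benchmarks studied here, one rule is optimal at every level of supply: exclude the bidders who are below average, and allocate efficiently among the rest. With a single unit the exclusion never binds, because the highest bid is never below average. This is why the efficient auction is optimal in that case and in no other.

Two questions remain open. The first is the exact multi-unit ratio against Myerson's revenue for i.i.d. MHR values. The second is the optimal rule for position auctions. Our lower bounds do not settle it, because they treat one supply level at a time.

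## Appendix A. Proofs for Sections 2 and 3

Write $S=\sum_iv_i$ and $s_i=v_i/S$.

**Proof of Lemma 1.** By scaling, take $\lambda=1$. A buyer offered the price $p$ pays $pe^{-p}=\mathbb E[(v_i-1)\mathbf 1\{v_i>p\}]$ on average. Since $x^*$ depends only on $s$, (F1) shows that revenue is
$$\mathbb E\sum_ix_i^*(v_i-1)=\mathbb E\sum_ix_i^*(ns_i-1)=\int_0^\infty\mathbb E\min\{N_y,k\}\,dy, \tag{2}$$
where $N_y=\#\{i:ns_i-1>y\}$. Inclusion–exclusion gives
$$\min\{N,k\}=N-\sum_{l>k}(-1)^{l-k-1}\binom{l-2}{k-1}\binom Nl .$$
For each $l\ge1$,
$$\int_0^\infty\mathbb E\binom{N_y}l dy=\binom nl\int_0^\infty\Big(1-\frac{l(1+y)}n\Big)_+^{n-1}dy=\binom nl\frac{(1-l/n)^n}{l}.$$
Substitute into (2) and divide by $\mathbb Ew=k(1+L)$. ∎

**Proof of Theorem 1.** Expectations are over both $\lambda$ and $v$.

*Step 1: rents.* Let $u_i=v_ix_i-t_i$ and fix $h>0$. Buyer $i$ could imitate type $v_i-h$ when $v_i\ge h$, and opt out otherwise. This deviation is not profitable, so
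$$\mathbb Eu_i\ \ge\ \mathbb E\big[(u_i+hx_i)(v_i-h,v_{-i})\mathbf 1\{v_i\ge h\}\big]=\mathbb E\big[e^{-\lambda h}(u_i+hx_i)\big].$$
Rearrange, divide by $h$, and let $h\downarrow0$. Since $\lambda$ is bounded, dominated convergence gives $\mathbb E[\lambda u_i]\ge\mathbb Ex_i$. Hence
$$\mathbb E\Big[\lambda\sum_it_i\Big]\le\mathbb E\sum_ix_i(\lambda v_i-1). \tag{3}$$

*Step 2: the posterior.* Given $v$, the density of $u=\ln\lambda$ is proportional to $\gamma_T(u)\exp(nu-Se^u)$. Integration by parts gives
$$\mathbb E[\lambda S\mid v]=n+\eta,\qquad \eta=\eta_T(S):=\mathbb E\big[\gamma_T'(u)/\gamma_T(u)\mid S\big].$$
We have $\mathbb E\eta=0$ and $\mathbb E\eta^2\le\int(\gamma_T')^2/\gamma_T=\pi^2/T^2$. Moreover $\eta$ is independent of $s$. The right side of (3) equals $\mathbb E\sum_ix_i\phi_i$, where $\phi_i=(n+\eta)s_i-1$.

*Step 3: comparison with $x^*$.* Let $\Gamma_T(x)\ge0$ be the amount by which $\sum_ix_i\phi_i$ falls short of its pointwise maximum over feasible allocations. The maximizer serves those of the $k$ highest buyers who have $\phi_i>0$.

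This maximizer differs from $x^*$ at buyer $i$ only if $\phi_i$ and $ns_i-1$ have opposite signs. Both then have absolute value at most $|\eta|$. The density of $s_i$ is at most $m$, so given $\eta$ this event has probability at most $2|\eta|$. Therefore
$$\mathbb E\Gamma_T(x^*)\le2n\,\mathbb E\eta^2\le20n/T^2 .$$
By (2) and $\mathbb E\eta=0$, we have $\mathbb E\sum_ix_i^*\phi_i=\rho k(1+L)$. Expected surplus in state $\lambda$ is $k(1+L)/\lambda$. Thus (3) yields
$$k(1+L)\big(\mathbb E\,R(M,\mathrm{Exp}_\lambda)-\rho\big)\le20n/T^2-\mathbb E\Gamma_T(x). \tag{4}$$
This proves (a).

*Step 4: uniqueness.* Let $M$ be as in (b). Its payments are integrable under $\mu_T$, because $t_i\le v_i$ and expected revenue is nonnegative in every state. So (4) applies and gives $\mathbb E\Gamma_T(x)\le20n/T^2$.

Let $p_T$ be the marginal density of $v$. As $T\to\infty$, dominated convergence gives $Tp_T(v)\to(n-1)!\,S^{-n}$ and $\eta_T(S)\to0$. By Fatou's lemma,
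$$\int\sum_i(x_i^*-x_i)(ns_i-1)\,\frac{(n-1)!}{S^{n}}\,dv\ \le\ \liminf_{T\to\infty}T\,\mathbb E\Gamma_T(x)=0 .$$
For almost every $v$, $x^*$ is the unique feasible maximizer of $\sum_ix_i(ns_i-1)$. Hence $x=x^*$ almost everywhere.

By (F2), $t_i=t_i^*+t_i(0,v_{-i})$ almost everywhere. Individual rationality gives $t_i(0,v_{-i})\le0$. Since $M$ earns at least as much as $M^*$ under $\mathrm{Exp}_1$, this term vanishes almost everywhere. ∎

## Appendix B. Proofs for Section 4

We may assume that $K$ is closed and has positive volume in $\Delta$. The bounds $(k+1)q\le D\le nq$ imply
$$c\le U/n,\qquad U-c\le m,\qquad U\le m-k+(k+1)c. \tag{5}$$
For Lemmas 2 and 3, symmetry lets us work on the region where buyers $1,\dots,k$ have the highest values, in any order, and $v_{k+1}\ge\dots\ge v_n$.

**Proof of Lemma 2.** If $k=n$, then $c=1$ and $U=n$, and substitution gives $r_1=r$ almost everywhere. So let $N=n-k\ge1$.

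Write $v=z+Dy$, where $z$ is padded with zeros and $y_i=\min\{v_i,q\}/D$. The coordinates of $y$ sum to one, and the first $k+1$ of them equal $\beta:=q/D$. In these coordinates volume is proportional to $D^{N-1}dz\,dy$.

Fix $y$. Then $D=n-\sum_jz_j$ and $c=1-\beta D$ are functions of $z$. On $\{z\ge0:\sum_jz_j\le n\}$ consider the Lipschitz vector field
$$V_j(z)=D^N\psi(z_j)/n,\qquad j=1,\dots,k .$$
It has no flux through the boundary, because $V_j=0$ when $z_j=0$ or $D=0$.

We claim that, almost everywhere,
$$\operatorname{div}V=D^{N-1}(r-r_1). \tag{6}$$
Both sides vanish when $c<0$. When $c>0$, the identity $\partial c/\partial z_j=\beta$ gives
$$\frac{\partial_jV_j}{D^{N-1}}=\begin{cases}0,& z_j<c,\\[2pt] \dfrac{D-q}{nm}-\dfrac Nn\psi(z_j),& c<z_j<nc,\\[8pt] \dfrac qn-\dfrac Nn\,c,& z_j>nc.\end{cases}$$
Subtract this from $\mathbf 1\{z_j>c\}-\psi(z_j)$, using $D-q=m-U+c$. In the three cases the result is
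$$0,\qquad \frac mn+\frac{U-z_j}{nm}-\frac{k-1}n\psi(z_j),\qquad \frac mn-\frac{k-1}n\,c .$$
This is the $j$th term of $r_1$, which proves (6).

Let $f(v)=\exp(-\operatorname{dist}(v,K)^2/\epsilon)$. This function is symmetric, log-concave, and $C^1$. Put $\Psi=\sum_j\psi(z_j)$. Moving $z$ along $V$ moves $v$ in the direction
$$(\psi(z_1),\dots,\psi(z_k),0,\dots,0)-\Psi y .$$
The coordinates of this vector sum to zero. List them in decreasing order of the values $v_i$. Since $\psi$ is nondecreasing, the $i$th partial sum is at least $(i/k-i\beta)\Psi\ge0$ for $i\le k$. For $i>k$ it equals $\Psi\sum_{j>i}y_j\ge0$.

By (F3) and summation by parts, $V\cdot\nabla_zf\le0$. Hence
$$\int f\operatorname{div}V\,dz=-\int V\cdot\nabla_zf\,dz\ \ge0 .$$
Integrate over $y$, use (6), and let $\epsilon\downarrow0$. If $K=\Delta$, then $f=1$ on $\Delta$ and equality holds. ∎

**Proof of Lemma 3.** If $k=1$, then $z_1=U$ and $r_1=r_2$. So let $k\ge2$. Fix the lowest $n-k$ values, with $q<1$. This fixes $c$ and $U$. Put $\sigma=c/U\in(0,1/n]$.

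The corresponding section of $K$ is a symmetric convex subset of $\{z\ge0:\sum_jz_j=U\}$. We may assume that it has positive volume. Let $Z$ be the first coordinate of a uniform point in it, so that $\mathbb EZ=U/k$. Define
$$G(y)=\mathbb P(Z>y)^{1/(k-1)},\qquad G_0(y)=1-y/U,\qquad \bar y=\operatorname{ess\,sup}Z\le U .$$

*Step 1: the shape of $G$.* By (F4), $G$ is concave on $[0,\bar y]$ and $G(U/k)\ge G_0(U/k)$. Also $G(0)=1$ and $c\le U/k$. Hence $G\ge G_0$ on $[0,c]$, and we can write
$$G(c)=1-(1-\varepsilon)\sigma\qquad\text{with }\varepsilon\in[0,1].$$
Let $\tau(y)=G(y)+(U-y)G'(y)$. For $y\in(c,\bar y)$, concavity gives $G(y)\le1-(1-\varepsilon)y/U$ and $G'(y)\le-(1-\varepsilon)/U$. So $\tau\le\varepsilon$ there.

*Step 2: reduction to one integral.* The derivative $\psi'$ is $1/m$ on $(c,nc)$ and zero elsewhere. The density of $Z$ is $-(k-1)G^{k-2}G'$. Therefore
$$\mathbb E\big[(U-Z)\psi'(Z)-(k-1)\psi(Z)\big]=-\frac{k-1}{m}\,I,\qquad I:=\int_c^{\min\{nc,\bar y\}}G^{k-2}\tau\,dy .$$
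Convexity of the $(k-1)$st power gives
$$\mathbb P(Z>c)-(1-\sigma)^{k-1}\ge(k-1)\varepsilon\sigma(1-\sigma)^{k-2}.$$
So the mean of $r_1$ on the section is at least $r_2$, provided that
$$I\le\varepsilon m^2\sigma(1-\sigma)^{k-2}. \tag{7}$$

*Step 3: proof of (7) when $\sigma<1/(2m)$.* Here $k\le m$, because $k=n$ forces $\sigma=1/n$. Thus $1-(k+1)\sigma>0$. By (5) and Bernoulli's inequality,
$$U\big(1-(k+1)\sigma\big)\le m-k\le m\big(1-(2k-1)\sigma\big)\le m(1-\sigma)^{k-2}\big(1-(k+1)\sigma\big).$$
Hence $U\le m(1-\sigma)^{k-2}$. Since $I\le\varepsilon mc=\varepsilon m\sigma U$, inequality (7) follows.

*Step 4: proof of (7) when $\sigma\ge1/(2m)$.* By (5), $U-c\le m\le2m^2\sigma$. It therefore suffices to show that
$$I\le\tfrac12\varepsilon(U-c)(1-\sigma)^{k-2}. \tag{8}$$

Suppose that $k=2$. Then $Z$ is uniform on an interval $[y_1,U-y_1]$. We have $\tau=1$ below $y_1$ and $\tau\le0$ on that interval. If $y_1\le c$, then $I\le0$. Otherwise $\varepsilon=1$ and $I\le U/2-c$. In both cases (8) holds.

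Suppose that $k\ge3$. The function $J=G^{k-1}-G_0^{k-1}$ has integral zero on $[0,U]$, since $\mathbb EZ=U/k$. By Step 1 there is $y_0\in[c,U)$ such that $J\ge0$ below $y_0$ and $J\le0$ above it. Concavity of the power $(k-2)/(k-1)$ and monotonicity of $G_0$ give
$$\int_c^U\big(G^{k-2}-G_0^{k-2}\big)\le\frac{k-2}{k-1}\int_c^U\frac J{G_0}\le\frac{k-2}{(k-1)G_0(y_0)}\int_c^UJ\le0 .$$
Thus
$$I\le\varepsilon\int_c^UG_0^{k-2}=\frac{\varepsilon(U-c)(1-\sigma)^{k-2}}{k-1},$$
which implies (8).

Integrating over sections proves the lemma. If $K=\Delta$, then $G=G_0$ and $\tau=0$, so equality holds. ∎

**Proof of Lemma 4.** Work on the region $v_1\ge\dots\ge v_n$. Put $U_l=\sum_{j\le l}(v_j-v_{l+1})$, so that $U_n=n$ and $U_k=U$. This maps the region affinely onto $\{0\le U_1\le\dots\le U_{n-1}\le n\}$.

Let $B_l=U_l/U_{l+1}$. Then $B$ ranges over $(0,1)^{n-1}$, volume has density proportional to $\prod_lB_l^{\,l-1}$, and $U_l=n\prod_{i\ge l}B_i$. Summation by parts gives, for every $j$,
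$$v_1+\dots+v_j=j+j\sum_{l=j}^{n-1}\frac{U_l}{l(l+1)}. \tag{9}$$

*Monotonicity of $\mathbf 1_K$.* Every partial sum (9) is nondecreasing in $B$. By (F3), $\mathbf 1_K$ is nonincreasing in $B$.

*Monotonicity of $r_2/w$.* For $l\ge k$, the ratio $U_l/U_k$ is nonincreasing in $B$. By (9), so are $w/U$ and $(w-k)/U=1-k\sigma$, where $\sigma=c/U$. Thus $w$, $U/w$, and $\sigma$ are nondecreasing in $B$. Now
$$\frac{r_2}{w}=\begin{cases}1-U/w,&\sigma\le0,\\[2pt] (m/n)(1-\sigma)^{k-1}\,k/w,&\sigma>0.\end{cases}$$
Each branch is nonincreasing. The first is at least $k/w$ and the second is at most $k/w$. So $r_2/w$ is nonincreasing in $B$.

*The measure.* By (9), $w=\sum_{l=k}^n\alpha_l\prod_{i=l}^{n-1}B_i$ with all $\alpha_l>0$. Let $\ell$ be a random index with probabilities proportional to these terms. For $i\ne j$,
$$B_iB_j\,\partial_i\partial_j\ln w=\operatorname{Cov}\big(\mathbf 1\{\ell\le i\},\mathbf 1\{\ell\le j\}\big)\ge0 .$$
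Hence (F5) applies to the density proportional to $w\prod_lB_l^{\,l-1}$. Applied to $\mathbf 1_K$ and $r_2/w$, it gives
$$\frac{\int_Kr_2}{\int_Kw}\ \ge\ \frac{\int_\Delta r_2}{\int_\Delta w}=\frac{\int_\Delta r}{\int_\Delta w}=\rho .$$
The first equality uses the equality cases of Lemmas 2 and 3. ∎

**Proof of Theorem 2.** Lemmas 2–4 prove (1). Let $f$ be the density of $P$. Since $P$ has finite mean, Fubini's theorem gives
$$\mathbb E_P[r-\rho w]=\int_0^\infty\int_{\{f>h\}}(r-\rho w)\,dv\,dh .$$
Each set $\{f>h\}$ meets each hyperplane of constant $\bar v$ in a symmetric convex set. The function $r-\rho w$ is positively homogeneous. By (1), its integral over every such slice is nonnegative. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.** Let $F$ be the marginal distribution, and let $g$ be the inverse of $-\ln(1-F)$ on its support. By MHR, $g$ is nonnegative, increasing, and concave.

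A buyer's competitors have values $g(Y_j)$, so his price is
$$p=\max\Big\{g(Y_{(k)}),\ \frac1m\sum_jg(Y_j)\Big\}.$$
Put $Q=\max\{Y_{(k)},\bar Y\}$. Jensen's inequality gives $p\le g(Q)$, so he buys with probability at least $e^{-Q}$. His expected payment is therefore at least
$$A(g)=\mathbb E\Big[e^{-Y_{(k)}}g(Y_{(k)})\mathbf 1\{Y_{(k)}>\bar Y\}+e^{-\bar Y}\frac1m\sum_jg(Y_j)\,\mathbf 1\{Y_{(k)}\le\bar Y\}\Big].$$
Surplus per buyer is $B(g)=n^{-1}\mathbb E_{\mathrm{Exp}_1}\sum_{j\le k}g(v_{(j)})$.

The linear functional $A-\rho B$ vanishes at the identity. At $y\mapsto\min\{y,\theta\}$ it therefore equals $\rho b(\theta)-a(\theta)\ge0$. Dividing by $\theta$ and letting $\theta\downarrow0$ shows that it is nonnegative at the constant function $1$.

Finally, concavity gives $g(y)=g(0)+\alpha y+\int\min\{y,\theta\}\,\nu(d\theta)$ for some $\alpha\ge0$ and some positive measure $\nu$. Hence $A(g)\ge\rho B(g)$. ∎

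**Proof of Lemma 6.** By independence,
$$d(\theta)=(m/n)^{m-1}\int_\theta^\infty(y-\theta)e^{-ny/m}dy=\delta e^{-n\theta/m}.$$
If $k=m$, then $a=d$. So assume $k<m$, which makes $\theta>0$.

Condition on which of the $Y_j$ exceed $\theta$, say $l$ of them, and on the proportions of their excesses in $X$. Then $X$ has a Gamma$(l)$ law and is independent of the remaining $Y_j$. Write $(Y_{(k)}-\theta)^+=\kappa X$. The conditioning fixes $\kappa$, with $\kappa=0$ if $l<k$.

If $\kappa\le1/m$, the integrand of $a$ is pointwise at most that of $d$.

Suppose that $\kappa>1/m$. Then $l\ge k$ and $Y_{(k)}>\theta+X/m\ge\bar Y$. With $\chi(l)=l^l/(l+1)^{l+1}$, the conditional mean of the integrand of $a$ is
$$e^{-\theta}\frac{l\kappa}{(1+\kappa)^{l+1}}\le e^{-\theta}\,l\,\chi(l).$$
Next, $\mathbb E[e^{(\theta-Y_j)/m}\mid Y_j\le\theta]=(m/n)\zeta$, where
$$\zeta=1+\frac{e^{\theta/m}-1}{1-e^{-\theta}}\ \ge\ 1+\frac{\theta}{m(1-e^{-\theta})}.$$
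So the conditional mean of the integrand of $d$ is
$$e^{-\theta}\,\frac lm\Big(\frac mn\Big)^{l+1}\Big(\frac{m\zeta}n\Big)^{m-l}=e^{-\theta}\,l\,\chi(m)\,\zeta^{m-l}.$$

It remains to show that $\chi(l)\le\chi(m)\zeta^{m-l}$ for $k\le l<m$. The function $\theta/(1-e^{-\theta})$ is increasing and $\theta\ge\ln(m/l)$. Hence $\zeta\ge1+\ln(m/l)/(m-l)$. By Jensen's inequality,
$$\ln\frac{\chi(l)}{\chi(m)}=\int_l^m\ln\Big(1+\frac1y\Big)dy\le(m-l)\ln\Big(1+\frac{\ln(m/l)}{m-l}\Big)\le(m-l)\ln\zeta .\qquad∎$$

**Proof of Lemma 7.** The ratio $C=Y_{(k)}/\bar Y$ is independent of $\bar Y$. For $y\ge0$ define
$$\varphi(y)=\mathbb E\big[y\bar Ye^{-y\bar Y}\big]=y(1+y/m)^{-n},\qquad \omega(y)=\mathbb E\big[(1+y\bar Y)e^{-y\bar Y}\big]\le1 .$$
Then $a(0)=\mathbb E\varphi(\max\{C,1\})$ and $b(0)=\mathbb E\omega(C)$.

We have $\varphi(1)=\delta$, and $\omega(y)/\varphi(y)=1+1/m+1/y$ is decreasing. It follows that $\varphi(\max\{y,1\})\ge\delta\,\omega(y)$ for all $y$. Thus $\rho\ge\delta$.

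The function $\varphi$ is maximized at $1$, so $a(0)\ge\mathbb E\varphi(C)$. The right side is the Vickrey auction's revenue per buyer, which is $kL/n$ by (F1). Since $b(0)=k(1+L)/n$, we get $\rho\ge L/(1+L)$. ∎

**Proof of Theorem 3.** We verify the condition of Lemma 5. First note that
$$e^\theta b(\theta)=\int_0^\infty ye^{-y}\,\mathbb P(Y_{(k)}<\theta+y)\,dy$$
is nondecreasing in $\theta$, while $e^\theta d(\theta)$ is decreasing. Therefore
$$d(\theta_0)\le\rho\,b(\theta_0)\quad\text{implies}\quad d(\theta)\le\rho\,b(\theta)\ \text{ for all }\theta\ge\theta_0. \tag{10}$$

*Case $k\ge m$.* Here $a=d$. Apply (10) with $\theta_0=0$.

*Case $k=1<m$.* Here $na(\theta)=\mathbb E(v_{(2)}-\theta)^+$ and $nb(\theta)=\mathbb E(v_{(1)}-\theta)^+$ under $\mathrm{Exp}_1$. Given that $l\ge1$ values exceed $\theta$, the two conditional means are $H_l-1$ and $H_l$. Their ratio is at most $1-1/H_n=\rho$.

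*Case $2\le k<m$.* Put $\xi=n/k$ and $\theta_0=\ln\xi$. Since $(y-\theta)^+\ge y-\theta$,
$$b(\theta)\ge\underline b(\theta):=\frac kn(1+L-\theta),$$
with equality at $0$. We claim that $d(\theta_0)\le\rho\,\underline b(\theta_0)$, or equivalently
$$\delta\,\xi^{-1/m}\le\rho\,(1+L-\theta_0). \tag{11}$$
The trapezoid bound for $\int_k^n dy/y$ gives
$$1+L-\theta_0\ \ge\ 1-\frac12\Big(\frac1k-\frac1n\Big)=1-\frac{\xi-1}{2n}.$$

If $\xi\le3$, then $\xi^{-1/m}\le1-(\xi-1)/(2n)$. Indeed, the left side is convex in $\xi$. The inequality holds at $\xi=1$, and it holds at $\xi=3$ because $(n/m)^m<3$. Together with $\rho\ge\delta$, this proves (11).

If $\xi>3$, then $L\ge\sum_{j=k+1}^{3k+1}1/j\ge1$ by Jensen's inequality. Lemma 7 gives $\rho\ge1/2$. Since $k\ge2$, the right side of (11) is at least $3/8>1/e>\delta$. So (11) holds again.

By Lemma 6 and (11), $a(\theta_0)\le\rho\,\underline b(\theta_0)$. Also $a(0)=\rho\,\underline b(0)$, and $a$ is convex. Hence $a\le\rho\,\underline b\le\rho b$ on $[0,\theta_0]$. For $\theta\ge\theta_0$, Lemma 6 and (10) give $a\le d\le\rho b$. ∎

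## Appendix D. Proofs for Section 6

**Proof of Theorem 4.** Theorems 2 and 3 give $\mathbb E_P[r-\rho w]\ge0$ on $\mathcal P_{qc}\cup\mathcal P_{mhr}$. This inequality is preserved by mixtures, so $M^*$ guarantees $\rho$ on all four classes.

Each class contains every $\mathrm{Exp}_\lambda$. By Theorem 1(b), any $M\in\mathcal M$ that guarantees at least $\rho$ equals $M^*$ almost everywhere. By Lemma 1, its guarantee is then exactly $\rho$. ∎

**Proof of Theorem 5.** Interim individual rationality gives $\mathrm{opt}(P)\le\mathbb E_Pw$. So $M^*$ guarantees $\rho$ against the oracle.

For the converse, let $P_h\in\mathcal P_{lc}$ be uniform on $\{v\ge0:\sum_iv_i\le h\}$. We show that $\mathrm{opt}(P_h)=\mathbb E_{P_h}w$, using a side bet in the manner of Crémer and McLean (1988). By scaling, take $h=1$.

Given $v_i=1-y$, the other values are $yZ$, where $Z$ is uniform on the unit solid simplex in $\mathbb R^m$. The buyer's interim utility in the Vickrey auction is
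$$\Phi(y)=\mathbb E\big(1-y-yZ_{(k)}\big)^+,$$
with $Z_{(n)}=0$. This function is Lipschitz.

Let $\Sigma$ be the sum of the other bids. Add to the buyer's Vickrey payment the fee $\Phi(\Sigma)+\Sigma\,\Phi'(\Sigma)/m$. The fee is bounded and does not depend on his own bid, so the mechanism is DSIC. Its conditional mean is
$$y^{-m}\int_0^y\big(s^m\Phi(s)\big)'\,ds=\Phi(y).$$
Every type thus has interim utility zero, and the allocation is efficient. Revenue equals $\mathbb E_{P_1}w$.

Now suppose that $M\in\mathcal M$ guarantees $\rho'\ge\rho$ against the oracle. Then $R(M,P_h)\ge\rho'$ for all $h>0$. The density of $\mathrm{Exp}_\lambda$ is a decreasing function of $\sum_iv_i$, so it is a mixture of the $P_h$. Hence $R(M,\mathrm{Exp}_\lambda)\ge\rho'$ for all $\lambda$. Theorem 1(b) gives $M=M^*$ almost everywhere, and Lemma 1 gives $\rho'=\rho$. ∎

## References

Allouah A, Besbes O (2020) Prior-independent optimal auctions. *Management Sci.* 66(10):4417–4432.

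Anunrojwong J (2026) Paper on single-unit auctions under shape restrictions, cited as described in Anunrojwong (2027, Section 1.2).

Anunrojwong J (2027) Robust multi-unit auctions. arXiv:2612.43099.

Anunrojwong J, Balseiro S, Besbes O (2022) On the robustness of second-price auctions in prior-independent mechanism design. arXiv:2204.10478.

Babaioff M, Feng Y, Luo Z (2026) Strengthening Bulow-Klemperer-style results for multi-unit auctions. arXiv:2602.11959.

Bachrach N, Chen Y-C, Talgam-Cohen I, Yang X, Zhang W (2026) Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.

Bickel PJ (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9(6):1301–1309.

Blyth CR (1951) On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22(1):22–42.

Brooks B, Du S (2021) Optimal auction design with common values: An informationally robust approach. *Econometrica* 89(3):1313–1360.

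Caillaud B, Robert J (2005) Implementation of the revenue-maximizing auction by an ignorant seller. *Rev. Econom. Design* 9(2):127–143.

Chung K-S, Ely JC (2007) Foundations of dominant-strategy mechanisms. *Rev. Econom. Stud.* 74(2):447–476.

Crémer J, McLean RP (1988) Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56(6):1247–1257.

Dhangwatnotai P, Roughgarden T, Yan Q (2015) Revenue maximization with a single sample. *Games Econom. Behav.* 91:318–333.

Fortuin CM, Kasteleyn PW, Ginibre J (1971) Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22(2):89–103.

Fu H, Immorlica N, Lucier B, Strack P (2015) Randomization beats second price as a prior-independent auction. *Proc. 16th ACM Conf. Econom. Comput.*, 323.

Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10(4):1257–1261.

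Hartline J, Johnsen A, Li Y (2020) Benchmark design and prior-independent optimization. arXiv:2001.10157.

Karlin S, Rinott Y (1980) Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10(4):467–498.

Kleer P, van Leeuwaarden J, Noordenbos D (2026) Personalised versus posted pricing from samples. arXiv:2609.28181.

Marshall AW, Olkin I, Arnold BC (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, New York).

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Neeman Z (2003) The effectiveness of English auctions. *Games Econom. Behav.* 43(2):214–238.

Roughgarden T, Talgam-Cohen I, Yan Q (2020) Robust auctions for revenue via enhanced competition. *Oper. Res.* 68(4):1074–1094.

Segal I (2003) Optimal pricing mechanisms with unknown demand. *Amer. Econom. Rev.* 93(3):509–529.
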